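\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\he}{\hat{\epsilon}}
\newcommand{\Lb}{\bar{\mathcal L}_n}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\QED}{$\mathcal{QED}$.}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}\quad}

\begin{document}

\title{A Max-Correlation White Noise Test without Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a pivotal white noise test for dependent time series with only $2+\delta$ moments. The series is stationary and near epoch dependent on an iid base, with sufficiently fast memory decay, and the null hypothesis is uncorrelatedness alone. We studentize each sample correlation by blocks. We prove that the correlations at all lags between the block size and $n-n/\ln n$ behave as independent standard normal variables, uniformly over rectangles. The result covers residuals from smooth filters estimated with error $O_p(n^{-1/4-\iota})$, $\iota>0$, and it fails if $\delta=0$. Under a mild tail condition and a stronger rate for the estimator, the short lags can be included with a larger denominator. This gives a consistent test with exact asymptotic size, and the dependent wild bootstrap is valid for it. For geometric memory, tail index $\kappa\in(2,4]$ and single-lag moving average alternatives, we also prove matching bounds on what any test can detect. The boundary is $n^{-(1-2/\kappa)+o(1)}$ at lags below a small multiple of $\ln n$. At an unknown lag $h$ between a large multiple of $\ln n$ and $n-n/\ln n$ it is $\sqrt{2\ln h/(n-h)}$, with the same constant as for Gaussian data. One test attains both without knowledge of $\kappa$.
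\end{abstract}

\section{Introduction}\label{sec:intro}

We study a white noise test built on the largest studentized autocorrelation of an observed or filtered series. The test needs barely more than a finite variance, which is the condition under which the hypothesis is defined. It uses no symmetry, martingale property or tail index estimate.

Let $\{\e_t\}$ be stationary with mean zero. It may be the error in a model such as
\begin{equation}\label{model}
y_t=f(x_{t-1},\phi_0)+\e_t\sigma_t(\theta_0),
\end{equation}
where $\phi_0$ is a subvector of $\theta_0$. We observe residuals $\he_1,\dots,\he_n$, which equal $\e_1,\dots,\e_n$ when no filter is used. The hypotheses are
\[
H_0:E[\e_t\e_{t-h}]=0\ \text{ for all }h\ge1,\qquad H_1:E[\e_t\e_{t-h}]\ne0\ \text{ for some }h\ge1 .
\]
Cut $\{1,\dots,n\}$ into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of size $b_n$, the last possibly shorter, and put
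\[
\hat U_{j,h}\equiv\sum_{t\in\mathcal B_j,\,t>h}\he_t\he_{t-h},\qquad
\hat S_h\equiv\sum_j\hat U_{j,h},\qquad
\hat V_h\equiv\Big(\sum_j\hat U_{j,h}^2\Big)^{1/2}.
\]
Let $\Lb\equiv\lfloor n-n/\ln n\rfloor$. We call a lag \emph{short} if $h\le b_n$, and \emph{remote} if it lies in $\Hn\equiv\{b_n+1,\dots,\Lb\}$. The studentized correlation at a remote lag is
\begin{equation}\label{Tremote}
T_n(h)\equiv\hat S_h/\hat V_h,\qquad h\in\Hn .
\end{equation}

Our starting point is Hill and Motegi (2020), who test $H_0$ with a weighted maximum of sample correlations and the dependent wild bootstrap of Shao (2011a). They assume more than four moments, and establish validity along some diverging sequence of maximum lags. Their test is badly undersized in their most volatile simulation designs, and they suggest inverse standard error weights as a possible remedy for future study. Since $\hat V_h$ is the wild bootstrap standard deviation of $\hat S_h$, (\ref{Tremote}) is such a weighting. We show that, combined with a long range of lags, it removes the need for a fourth moment.

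That moment is the standing requirement in tests that allow general dependence under $H_0$. See Romano and Thombs (1996) and Lobato (2001) for fixed lags, and Shao (2011b) and Guay, Guerre and Lazarov\'a (2013) for increasing lags. For the maximum, Xiao and Wu (2014) derive a Gumbel limit over $O(n^\eta)$ lags, $\eta<1$, for observed data with more than four moments. They and Shao (2011b) observe that many lags can make a statistic pivotal. Studentized correlations at fixed lags go back at least to Taylor (1984); see also Dalla, Giraitis and Phillips (2022).

The requirement excludes many financial returns, whose tail index $\kappa$ is often estimated between 2 and 4. For GARCH processes in that range, sample correlations converge at rate $n^{1-2/\kappa}$ to non-Gaussian limits with unknown parameters (Davis and Mikosch, 1998; Mikosch and St\u aric\u a, 2000). Existing remedies trim the products (Hill and Aguilar, 2013), assume symmetry (Pedersen, 2020), or test correlations of signs or signed powers (Chen and Zhu, 2015; Ibragimov, Pedersen and Skrobotov, 2020). Uncorrelatedness alone implies neither symmetry nor a zero mean for such transformed products.

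We make three contributions. First, under $2+\delta$ moments and sufficiently fast memory decay, the whole vector $[T_n(h)]_{h\in\Hn}$ can be replaced by independent standard normals, uniformly over rectangles (Theorem \ref{th:main}). The vector has $n-o(n)$ coordinates, and no correction for an estimated filter is needed. A finite variance does not suffice, even for iid data (Theorem \ref{th:two}).

Second, under a tail condition that covers regular variation, and a plug-in rate that covers $\sqrt n$-consistent estimators, we add the short lags. This yields a consistent test with exact asymptotic size and a closed form p-value (Theorem \ref{th:size}). The bootstrapped p-value is also valid (Theorem \ref{th:boot}).

Third, under geometric memory and against single-lag moving averages, one choice of lag weights attains the optimal exponent at the first lags and the optimal constant at remote lags (Theorems \ref{th:power} and \ref{th:lower}). When $\kappa<4$, a remote correlation is easier to detect than a correlation at lag one, by a power of $n$. The unstudentized maximum over a long range of lags does not share this gain (Theorem \ref{th:raw}).

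It is well known that self-normalization lowers moment requirements. Jing, Shao and Wang (2003) treat one sum of independent variables, and Chen, Shao, Wu and Xu (2016) one block-normalized sum of dependent variables. Joint approximations for many self-normalized sums are given by Das (2020), Su and Zhao (2026) and Wu, Guo and Zhou (2026), all for independent random vectors. Those results do not apply here, for two reasons. The vector $[\e_t\e_{t-h}]_h$ has memory nearly as long as the sample, so it cannot be cut into many nearly independent pieces. And its coordinates may have infinite variance at every lag.

Our argument uses the fact that at a remote lag the two factors can be approximated by independent ones, whose product has $2+\delta$ moments. Some lags still pair two extreme observations and produce a huge block sum. We show that each lag has at most a bounded number of such blocks. These raise $T_n(h)^2$ by at most a constant, and so multiply its tail probability by at most a constant. Since only a polynomially small fraction of lags is affected, their total contribution vanishes. The inequality used to delete large terms from a self-normalized sum is not new: see Jing, Shao and Wang (2003) and, for maxima, Wu, Guo and Zhou (2026). The truncated sums are handled by the differential equation method of Stein (1972) and Tikhomirov (1980), followed by inclusion--exclusion over lags as in Xiao and Wu (2014).

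Section \ref{sec:test} gives the assumptions and the null theory, Section \ref{sec:auto} treats lag weights and power, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{app}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$-norm, $I(\cdot)$ for the indicator, $x_+\equiv\max\{x,0\}$ and $0/0\equiv0$. $\Phi$ is the standard normal distribution function and $\bar\Phi\equiv1-\Phi$. The constants $K,c>0$ do not depend on $n$ and may change between lines, and \emph{wp1} means with probability approaching one. The law of the data may depend on $n$, provided the constants in the assumptions do not. Our limits are therefore uniform over classes of laws.

\section{Studentized Max-Correlation Test}\label{sec:test}

We begin with the remote lags, and then assemble the test.

\subsection{Assumptions and Gaussian Approximation}

Let $\{\upsilon_t\}_{t\in\mathbb Z}$ be iid. A process $\{w_t\}$ is \emph{generated by} $\{\upsilon_t\}$ if $w_t=F(\upsilon_{t+i}:i\in\mathbb Z)$ for a measurable $F$. Its near epoch dependence [NED] coefficients are
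\[
\nu_w(m)\equiv\big\|w_t-E[w_t\mid\upsilon_{t-m},\dots,\upsilon_{t+m}]\big\|_2 .
\]
Fix $p\in(2,4]$ and $\iota>0$. The former may be arbitrarily close to 2, and the latter arbitrarily small.

\begin{assumption}[data generating process and block size]\label{as:dgp}\ \\
a. $\{\e_t\}$ is generated by $\{\upsilon_t\}$, with $E[\e_t]=0$, $E[\e_t^2]\ge1/K$ and $\|\e_t\|_p\le K$.\\
b. $b_n\to\infty$, $\ b_n^{p-1}\le Kn^{p/2-1-\iota}$, and $\nu_\e(\lfloor b_n/6\rfloor)\le Kn^{-1/2-\iota}$.
\end{assumption}

\begin{remark}
If $\nu_\e(m)$ decays geometrically, then $b_n=\lceil\ln^2n\rceil$ satisfies (b) for every $p>2$. This covers GARCH(1,1) with a finite $p$th moment, for which $\nu_\e(m)=O((\alpha_1+\beta_1)^{m/2})$ in the usual notation. Polynomial decay $\nu_\e(m)=O(m^{-\lambda})$ is allowed if $\lambda>(p-1)/(p-2)$. In that case take $b_n=\lceil n^\beta\rceil$ with $1/(2\lambda)<\beta<(p-2)/(2p-2)$. Hill and Motegi (2020) allow a mixing base and slower decay, so neither set of assumptions contains the other.
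\end{remark}

\begin{assumption}[plug-in]\label{as:plug}
$\he_t=\e_t+g_t'd_n+r_{n,t}+s_{n,t}$, where $\{g_t\}$ has fixed dimension and is generated by $\{\upsilon_t\}$, $\|g_t\|_p\le K$, $\nu_g(\lfloor b_n/6\rfloor)\le Kn^{-1/2-\iota}$, and
\[
|d_n|=O_p(n^{-1/4-\iota}),\qquad\sum_{t=1}^nr_{n,t}^2=O_p(n^{-2\iota}),\qquad\sum_{t=1}^n|s_{n,t}|=O_p(1).
\]
\end{assumption}

\begin{remark}
In (\ref{model}), $d_n=\hat\theta_n-\theta_0$ and $g_t$ is the gradient of the residual function. The Taylor remainder $r_{n,t}$ obeys its bound if the second derivative has an $L_2$-bounded envelope near $\theta_0$. The term $s_{n,t}$ absorbs the initial conditions of a recursive filter. The estimator may depend on the sample in any way, and need not be asymptotically linear.
\end{remark}

For a random vector $W=[W_h]$, let $Z=[Z_h]$ have iid $N(0,1)$ coordinates and define
\[
\Delta(W)\equiv\sup\big|P(W_h\in I_h\text{ for all }h)-P(Z_h\in I_h\text{ for all }h)\big|,
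\]
where the supremum is over all intervals $I_h\subseteq\mathbb R$. The following is the main result.

\begin{theorem}\label{th:main}
Under $H_0$ and Assumptions \ref{as:dgp} and \ref{as:plug}, $\Delta([T_n(h)]_{h\in\Hn})\to0$.
\end{theorem}

The moment exponent cannot be lowered.

\begin{theorem}\label{th:two}
Let $b_n=\lceil\ln^2n\rceil$ and $\he_t=\e_t$. There is a fixed iid symmetric sequence $\{\e_t\}$ with $0<E[\e_t^2]<\infty$ for which $\limsup_{n\to\infty}\Delta([T_n(h)]_{h\in\Hn})\ge1/3$.
\end{theorem}

\subsection{P-Value Test}

At a short lag both factors of $\e_t\e_{t-h}$ can be large together, and the product may have little more than a mean. We therefore enlarge the denominator. Put $k_n\equiv\lceil b_n\ln b_n\rceil$, let $\he_{(1)}^2\ge\he_{(2)}^2\ge\cdots$ be the ordered squared residuals, and define
\begin{equation}\label{Tshort}
T_n(h)\equiv\frac{\hat S_h}{2\hat V_h+\hat A_n}\ \text{ for }1\le h\le b_n,\qquad
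\hat A_n\equiv\frac1{\sqrt n}\sum_{t=1}^n\he_t^2+\sum_{i=1}^{k_n}\he_{(i)}^2 .
\end{equation}
Let $q_n\equiv\inf\{x:P(\e_t^2>x)\le k_n/n\}$.

\begin{assumption}[short lags]\label{as:tail}
$nE[(\e_t^2-q_n)_+]+n|d_n|=O_p(\sqrt n+k_nq_n)$.
\end{assumption}

\begin{remark}\label{rm:tail}
Any $\sqrt n$-consistent estimator meets the bound on $d_n$. Since $k_n=o(\sqrt n)$ under Assumption \ref{as:dgp}, the bound on the first term holds whenever the mean excess of $\e_t^2$ grows at most linearly:
\begin{equation}\label{excess}
E[(\e_t^2-x)_+]\le C_0(1+x)P(\e_t^2>x)\quad\text{for all }x\ge0 .
\end{equation}
Bounded and Gaussian variables satisfy (\ref{excess}). By Karamata's theorem, so does any variable whose tail is regularly varying with index $\kappa>2$.
\end{remark}

\begin{lemma}\label{lm:short}
Under $H_0$ and Assumptions \ref{as:dgp}--\ref{as:tail}, $\max_{1\le h\le b_n}|T_n(h)|\le1.3\sqrt{\ln b_n}$ wp1.
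\end{lemma}

Because $1.3<\sqrt2$, the short lags are dominated under $H_0$ by any $b_n$ remote lags. Now take non-random weights $\pi_n(h)\ge0$, $1\le h\le\Lb$, with
\begin{equation}\label{weights}
\sum_{h\in\Hn}\pi_n(h)=1\qquad\text{and}\qquad\max_{1\le h\le\Lb}\pi_n(h)\le K/b_n .
\end{equation}
The test statistic and p-value are
\begin{equation}\label{stat}
\mathcal E_n\equiv\min_{h:\,\pi_n(h)>0}\frac{2\bar\Phi(|T_n(h)|)}{\pi_n(h)},\qquad\hat p_n\equiv1-\exp\{-\mathcal E_n\},
\end{equation}
and we reject at level $\alpha\in(0,1)$ when $\hat p_n<\alpha$. Equal weights on lags $1,\dots,\mathcal L_n$ give the test based on $\max_{h\le\mathcal L_n}|T_n(h)|$.

\begin{theorem}\label{th:size}
Let Assumptions \ref{as:dgp} and \ref{as:plug} and (\ref{weights}) hold.\\
a. Under $H_0$ and Assumption \ref{as:tail}, $P(\hat p_n<\alpha)\to\alpha$. Moreover, for every sequence $2b_n\le\mathcal L_n\le\Lb$,
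\[
\sup_{x\ge0}\Big|P\Big(\max_{1\le h\le\mathcal L_n}|T_n(h)|\le x\Big)-(2\Phi(x)-1)^{\mathcal L_n-b_n}\Big|\to0 .
\]
b. If the law of $\{\e_t\}$ is fixed, and $E[\e_t\e_{t-h}]\neq0$ at a lag with $\pi_n(h)\ge n^{-K}$, then $\mathcal E_n\overset{p}{\to}0$. Hence $P(\hat p_n<\alpha)\to1$.
\end{theorem}

\subsection{Dependent Wild Bootstrap}

Draw iid $N(0,1)$ variables $\xi_j$ independently of the data. Let $T_n^*(h)$ be (\ref{Tremote}) or (\ref{Tshort}) with numerator $\sum_j\xi_j\hat U_{j,h}$ and the same denominator. Compute $\mathcal E_n^*$ from these as in (\ref{stat}). With $P^*$ denoting probability given the data, the bootstrapped p-value is $\hat p_n^{(dw)}\equiv P^*(\mathcal E_n^*\le\mathcal E_n)$.

\begin{theorem}\label{th:boot}
Under the conditions of Theorem \ref{th:size}.a, $\hat p_n^{(dw)}-\hat p_n\overset{p}{\to}0$, hence $P(\hat p_n^{(dw)}<\alpha)\to\alpha$. For any data, (\ref{weights}) implies $\hat p_n^{(dw)}\le K\mathcal E_n$, so the bootstrap test rejects wp1 whenever $\mathcal E_n\overset{p}{\to}0$.
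\end{theorem}

\begin{remark}
Hill and Motegi (2020) bootstrap a first order expansion in order to capture the effect of $\hat\theta_n$. Here the raw residual products suffice. The plug-in effect is confined to the short lags, which do not enter the null limit.
\end{remark}

\section{Automatic Lag Weights and the Detection Boundary}\label{sec:auto}

Theorem \ref{th:main} permits a different threshold at each lag, so no maximum lag has to be selected. In the spirit of the multiscale calibration of D\"umbgen and Spokoiny (2001), set
\begin{equation}\label{auto}
\pi_n(h)=\frac{c_n}{\tilde h\ln^2\tilde h},\qquad\tilde h\equiv\max\{h,b_n\},
\end{equation}
where $c_n$ makes the remote weights sum to one. Assumption \ref{as:dgp} implies $b_n\le Kn^{1/3}$. Hence $\ln b_n\le c_n\le2\ln b_n$ for large $n$, and (\ref{weights}) holds. The implied threshold at a remote lag is asymptotically $\sqrt{2\ln h}$. For comparison, the rule of Escanciano and Lobato (2009), as extended by Hill and Motegi (2020), charges a penalty of at least $\sqrt{2h}$ for reaching lag $h$.

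Fix $\kappa\in(2,4]$, $\ell>0$, and a constant $C_0$ that is sufficiently large given $\kappa$. Let $\mathcal P$ be the class of zero mean white noise processes, generated by an iid base, that satisfy (\ref{excess}) and
\[
E[\e_t^2]\ge1,\qquad P(|\e_t|>x)\le C_0x^{-\kappa}\ \ (x>0),\qquad\nu_\e(m)\le C_0e^{-m/\ell}\ \ (m\ge0).
\]
We apply the test, without a filter, to the observed series
\begin{equation}\label{MA}
y_t=\e_t+a\e_{t-h},\qquad\{\e_t\}\in\mathcal P,\quad|a|\le1 .
\end{equation}
This is the remote moving average design of Hill and Motegi (2020), with dependent heavy-tailed noise. Its only non-zero autocorrelation is $a/(1+a^2)$, at lag $h$.

\begin{theorem}\label{th:power}
Use the weights (\ref{auto}) and any $b_n$ with $4\ell\ln n\le b_n=n^{o(1)}$. Fix $\delta>0$. Uniformly over $\{\e_t\}\in\mathcal P$ and over the stated $(a,h)$:\\
a. $P(\hat p_n<\alpha)\to\alpha$ if $a=0$;\\
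b. $P(\hat p_n<\alpha)\to1$ if $b_n<h\le\Lb$ and $|a|\ge(1+\delta)\sqrt{2\ln h/(n-h)}$;\\
c. $P(\hat p_n<\alpha)\to1$ if $1\le h\le b_n$ and $|a|\ge n^{-(1-2/\kappa)+\delta}$.
\end{theorem}

No test can improve the constant in (b), or the exponent in (c) at the first lags.

\begin{theorem}\label{th:lower}
Consider any sequence of tests whose largest rejection probability over $\mathcal P$ is at most $\alpha+o(1)$.\\
a. Let $\e_t$ be iid $N(0,1)$, $\delta\in(0,1)$, and $h_n\to\infty$ with $h_n\le\Lb$. For some $h\in(h_n/2,h_n]$, the power against (\ref{MA}) with $a=(1-\delta)\sqrt{2\ln h/(n-h)}$ is at most $\alpha+o(1)$.\\
b. Let $\e_t$ be iid symmetric with $P(|\e_t|>x)=x^{-\kappa}$ for $x\ge1$. If $1\le h\le(1/2-1/\kappa)\ell\ln n$ and $0<a=o(n^{-(1-2/\kappa)})$, the power against (\ref{MA}) is at most $\alpha+o(1)$.
\end{theorem}

\begin{remark}
Take $\kappa<4$ and $b_n=\lceil4\ell\ln n\rceil$. The two theorems show that the detection boundary drops by a power of $n$ at lags of exact order $\ln n$. For $\kappa=3$ it drops from $n^{-1/3+o(1)}$ to $\sqrt{2\ln h/(n-h)}$. Separate treatment of the short lags is thus unavoidable. We do not determine the boundary between $(1/2-1/\kappa)\ell\ln n$ and $4\ell\ln n$. The choice $b_n=\lceil\ln^2n\rceil$ requires no knowledge of $(\kappa,\ell,C_0)$.
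\end{remark}

The gain at remote lags is due to studentization. Let $\mathcal M_n(y)$ be the largest absolute value of the ordinary sample correlations $\sum_{t=i+1}^ny_ty_{t-i}/\sum_{t=1}^ny_t^2$ over lags $1\le i\le\mathcal L_n$.

\begin{theorem}\label{th:raw}
Let $\e_t$ be as in Theorem \ref{th:lower}.b with $\kappa<4$, and let $n/2\le\mathcal L_n<n$. If $a=o(n^{-(1-2/\kappa)})$ in (\ref{MA}), then $\mathcal M_n(y)/\mathcal M_n(\e)\overset{p}{\to}1$ for every sequence of lags $h$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

With $2+\delta$ moments and fast enough memory decay, the studentized correlogram of a dependent white noise behaves at remote lags like an iid Gaussian sequence. Under a mild tail condition this gives a pivotal and consistent test, for observed data or residuals. Under geometric memory, heavy tails do not raise the first order detection boundary for a remote moving average term, although they raise it by a power of $n$ at the first lags.

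Our results are asymptotic, and we have not studied finite sample performance. The short lag statistic is deliberately conservative. When fourth moments exist and a correlation is expected at lag one, a fixed-lag test has better local power. Extending Theorem \ref{th:main} to a mixing base remains open.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}\label{app}

We use two published inequalities. The first is that of von Bahr and Esseen (1965): $E|\sum w_i|^r\le2\sum E|w_i|^r$ for independent centered $w_i$ and $1\le r\le2$. The second is Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1), applied to $(Z,-Z)$. It implies that, if $Z$ has at most $n$ iid $N(0,1)$ coordinates, moving each face of a rectangle $R$ by at most $x$ changes $P(Z\in R)$ by at most $Kx\sqrt{\ln n}$.

Call a finite family $\{\zeta_i\}$ \emph{$D$-local} if each $\zeta_i$ is a function of $\{\upsilon_t:t\in J_i\}$, and each $J_i$ meets at most $D$ of these sets, itself included. The first lemma is a version of the Stein--Tikhomirov expansion. In it, $C$ is an absolute constant.

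\begin{lemma}\label{lm:stein}
Let $\{\zeta_i\}$ be $D$-local, complex valued and centered, with $|\zeta_i|\le a$. Put $S=\sum\zeta_i$ and $v=\sum E|\zeta_i|^2$.\\
a. If $Da\le1$, then for $s\in[0,1]$,
\[
\Big|\frac{d}{ds}E[e^{sS}]-sE[S^2]E[e^{sS}]\Big|\le CD^2av\,E[e^{s\,\mathrm{Re}\,S}].
\]
b. If $Da\le1$ and the $\zeta_i$ are real, then $\ln E[e^S]\le E[S^2]/2+CD^2av\le(C+1)Dv$.\\
c. If the $\zeta_i$ are real, then $P(|S|>x(Da+\sqrt{Dv}))\le2e^{C+1-x}$ for all $x>0$.
\end{lemma}

\pf{Proof.} Write $j\sim i$ if $J_j$ meets $J_i$. Let $S_i=\sum_{j\sim i}\zeta_j$, and let $S_{ij}$ be the sum of those $\zeta_l$ with $l\sim i$ or $l\sim j$. Both are bounded by $2Da$. Also, $\zeta_i$ is independent of $S-S_i$, and $(\zeta_i,\zeta_j)$ is independent of $S-S_{ij}$. Hence
\[
E[\zeta_ie^{sS}]=E\big[\zeta_i(e^{sS_i}-1)e^{s(S-S_i)}\big]=s\sum_{j\sim i}E\big[\zeta_i\zeta_je^{s(S-S_{ij})}(1+R_{ij})\big],
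\]
where $|R_{ij}|$ is at most an absolute multiple of $Da$. By independence, the $j$th term equals $E[\zeta_i\zeta_j]E[e^{s(S-S_{ij})}]$, up to an error $O(Da)E|\zeta_i\zeta_j|\,E[e^{s\,\mathrm{Re}\,S}]$. Replacing $E[e^{s(S-S_{ij})}]$ by $E[e^{sS}]$ adds an error of the same order. Sum over $i$ and use $\sum_i\sum_{j\sim i}E|\zeta_i\zeta_j|\le Dv$ to get (a). For (b), divide by $E[e^{sS}]$, integrate, and use $E[S^2]\le Dv$. For (c), apply (b) to $\pm\zeta_i/(Da+\sqrt{Dv})$. \QED

\medskip
Given intervals $I_h$, write $\psi_h\equiv P(Z_h\notin I_h)$. To prove $\Delta(W)\to0$ it suffices to treat, for each fixed $C_1$, the rectangles with
\begin{equation}\label{reduce}
\sum\nolimits_h\psi_h\le C_1 .
\end{equation}
Indeed, for any other rectangle, replace intervals by $\mathbb R$ one at a time until the sum falls in $(C_1-1,C_1]$. Neither probability decreases, and both are then at most $e^{1-C_1}+o(1)$.

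\begin{lemma}\label{lm:rect}
Let $W=[W_h]$ have at most $n$ coordinates, and let $c>0$. Suppose that for each fixed $r$ and all large $n$,
\begin{equation}\label{mgf}
\Big|E\exp\Big\{\sum_{i=1}^rz_iW_{h_i}\Big\}-\exp\Big\{\frac12\sum_{i=1}^rz_i^2\Big\}\Big|\le n^{-c}e^{|\mathrm{Re}\,z|^2/2}
\end{equation}
for all distinct $h_1,\dots,h_r$ and all $z\in\mathbb C^r$ with $|z|\le\ln^5n$. Then $\Delta(W')\to0$ for any $W'$ with $\max_h|W_h'-W_h|=o_p(1/\ln n)$.
\end{lemma}

\pf{Proof.} Put $\varsigma=(\ln n)^{-2}$, $\tilde W=W+\varsigma Z'$ and $\tilde Z=Z+\varsigma Z'$, where $Z'$ is a copy of $Z$ independent of everything else. Fix $r$ coordinates. Let $M$ be their moment generating function under $W$, and let $f$ and $f_0$ be their densities under $\tilde W$ and $\tilde Z$. Write $z\cdot w=\sum z_iw_i$. Fourier inversion of $w\mapsto e^{y\cdot w}f(w)$ at $w=y$ gives
\[
f(y)=(2\pi)^{-r}\int_{\mathbb R^r}M(z)\exp\{\varsigma^2z\cdot z/2-z\cdot y\}\,du,\qquad z=y+\mathrm iu .
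\]
The same formula holds for $f_0$ with $e^{z\cdot z/2}$ in place of $M(z)$.

Let $|y|\le\ln n$. Use (\ref{mgf}) for $|u|\le\ln^4n$, and $|M(z)|\le M(y)\le2e^{|y|^2/2}$ for larger $u$. This yields
\[
|f(y)-f_0(y)|\le Ke^{-|y|^2/2}\Big(n^{-c}\varsigma^{-r}+\int_{|u|>\ln^4n}e^{-\varsigma^2|u|^2/2}du\Big)=o(1)f_0(y).
\]
By (\ref{mgf}) and Chernoff's bound, the set $|y|>\ln n$ has probability $o(n^{-r})$ under both densities. Thus, with $\tilde\psi_h=P(\tilde Z_h\notin I_h)$, and uniformly in the coordinates and intervals,
\[
P(\tilde W_{h_i}\notin I_{h_i}\text{ for all }i\le r)=(1+o(1))\prod_{i=1}^r\tilde\psi_{h_i}+o(n^{-r}).
\]

Suppose $\sum\tilde\psi_h\le C_1$. The $r$th inclusion--exclusion sums for $\tilde W$ and $\tilde Z$ then differ by $o(1)$, and the latter is at most $C_1^r/r!$. By Bonferroni's inequalities, letting first $n$ and then $r$ diverge, the two rectangle probabilities differ by $o(1)$ uniformly. The argument after (\ref{reduce}) removes the restriction on $\sum\tilde\psi_h$.

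Finally, $W'-\tilde W$ and $Z-\tilde Z$ are $o_p(1/\ln n)$ in the maximum norm. Nazarov's inequality completes the proof. \QED

\medskip
We next collect some consequences of Assumptions \ref{as:dgp} and \ref{as:plug} that do not need $H_0$. Write $b=b_n$, $k=k_n$, $m=\lfloor b/6\rfloor$ and $\nu=\nu_\e(m)$, and recall $b\le Kn^{1/3}$. The statistics are scale invariant, so let $E[\e_t^2]=1$. Decreasing $\iota$ if necessary, let $\iota\le1/2-1/p$. Define $X_t$ and $G_t$ as the conditional expectations of $\e_t$ and $g_t$ given $\upsilon_{t-m},\dots,\upsilon_{t+m}$. Both are $L_p$-bounded, and $E[X_t]=0$.

We have $\he_t=X_t+G_t'd_n+e_t+s_{n,t}$, where $e_t=\e_t-X_t+(g_t-G_t)'d_n+r_{n,t}$. Over $1\le t\le n$, the vectors $[X_t]$, $[G_t'd_n]$ and $[e_t]$ have Euclidean norms $O_p(n^{1/2})$, $O_p(n^{1/4-\iota})$ and $O_p(n^{-\iota})$. Each has maximum norm $O_p(n^{1/p})$. Hence $\sum_t(\he_t-X_t)^2=o_p(\sqrt n)$. Bound the products containing $s_{n,t}$ by the maximum norm, and the others by Cauchy--Schwarz, to get
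\begin{equation}\label{lin}
\max_{1\le h<n}\sum_{t=h+1}^n\big|\he_t\he_{t-h}-X_tX_{t-h}-d_n'(G_tX_{t-h}+X_tG_{t-h})\big|=O_p(n^{1/2-\iota}).
\end{equation}
An error bounded in this way changes both the sum and the Euclidean norm of the block sums by $O_p(n^{1/2-\iota})$.

Now let $w_t$ be a function of $\upsilon_{t-3b},\dots,\upsilon_{t+3b}$ with $\|w_t\|_{p/2}\le K$. If $t$ runs over $N\ge b$ consecutive indices in $\{1,\dots,n\}$, then
\begin{equation}\label{lln}
\Big|\sum_t(w_t-E[w_t])\Big|+\Big\{\sum_j\Big(\sum_{t\in\mathcal B_j}|w_t|\Big)^2\Big\}^{1/2}=O_p\big(b(N/b)^{2/p}\big).
\end{equation}
For the first term, apply the von Bahr--Esseen inequality to each residue class modulo $6b+1$. For the second, bound the $l_2$-norm by the $l_{p/2}$-norm and take moments.

\pf{Proof of Theorem \ref{th:main}.} All bounds below are uniform over $h,h'\in\Hn$ and hold for large $n$. Put $N_h=n-h\ge n/\ln n$ and $\tau=n^{-\iota/6}$.

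\pf{Step 1 (truncation).} With sums over $t\in\mathcal B_j$, $t>h$, define
\[
U_{j,h}\equiv\frac1{\sqrt{N_h}}\sum X_tX_{t-h},\qquad
Y_{j,h}\equiv\frac1{\sqrt{bN_h}}\sum(G_tX_{t-h}+X_tG_{t-h}),\qquad
M_{j,h}\equiv|U_{j,h}|+|Y_{j,h}| .
\]
The two factors in each product are independent, since $h>2m$. So $U_{j,h}$ and $Y_{j,h}$ are centered, $\|M_{j,h}\|_p\le Kb/\sqrt{N_h}$, and $\|Y_{j,h}\|_2\le K\sqrt{b/N_h}$. At most $3N_h/b$ blocks contribute. Therefore $\sum_jE|Y_{j,h}|^2\le K$, and by Assumption \ref{as:dgp}.b,
\[
\sum_jE[M_{j,h}^p]\le Kb^{p-1}N_h^{1-p/2}\le Kn^{-\iota}\ln n\le\tau^{p+1}.
\]
It follows that
\begin{equation}\label{trunc}
\sum_jE\big[M_{j,h}^iI(M_{j,h}>\tau)\big]\le\tau^{i+1},\qquad i=0,1,2 .
\end{equation}
Call block $j$ \emph{large} at lag $h$ if $M_{j,h}>\tau$. Call a lag \emph{bad} if it has a large block, and \emph{good} otherwise. By (\ref{trunc}), $P(h\text{ is bad})\le\tau$. Let $\bar U_{j,h}$ and $\bar Y_{j,h}$ be $U_{j,h}$ and $Y_{j,h}$ multiplied by $I(M_{j,h}\le\tau)$, and put
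\[
W_h\equiv\sum_j(\bar U_{j,h}-E[\bar U_{j,h}]).
\]

The variables indexed by $(j,h)$ depend on the $\upsilon_t$ in two intervals of length $b+2m\le4b/3$, which shift by $b$ when $j$ increases by one. One such interval meets at most three shifts of another. Hence the variables belonging to any $r$ lags form a $12r$-local family, however large the lags are.

\pf{Step 2 (covariances).} Let $\gamma(i)=E[X_0X_i]$. It vanishes for $|i|>2m$, and under $H_0$ it is within $2\nu$ of $I(i=0)$. Thus $\sum_i|\gamma(i)-I(i=0)|\le Kb\nu\le Kn^{-\iota}$. For all integers $t,s$ and all $h,h'>b$,
\begin{equation}\label{four}
E[X_tX_{t-h}X_sX_{s-h'}]=\gamma(t-s)\gamma(t-s-h+h')+\gamma(t-s+h')\gamma(t-s-h).
\end{equation}
To see this, link two of the four time indices if they are within $2m$ of each other. Since $h,h'>6m$, the indices $t$ and $t-h$ lie in different connected components, and so do $s$ and $s-h'$. If some component is a singleton, both sides vanish. Otherwise there are two independent pairs, and both sides equal the product of their covariances.

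Replacing $\gamma(i)$ by $I(i=0)$ turns (\ref{four}) into $I(t=s,h=h')$. The absolute errors, summed over $1\le t,s\le n$, are at most $Kn^{1-\iota}$. Hence $\sum_{j,j'}E[U_{j,h}U_{j',h'}]$ and $\sum_jE[U_{j,h}U_{j,h'}]$ both equal $I(h=h')+O(\tau)$. By (\ref{trunc}) and locality, $\sum_jE[(U_{j,h}-\bar U_{j,h})^2]\le\tau^3$ and $E[(\sum_jU_{j,h}-W_h)^2]\le12\tau^3$. Cauchy--Schwarz now gives
\begin{equation}\label{cov}
E[W_hW_{h'}]=I(h=h')+O(\tau),\qquad\sum_jE[\bar U_{j,h}\bar U_{j,h'}]=I(h=h')+O(\tau).
\end{equation}

\pf{Step 3 ($W$ satisfies (\ref{mgf})).} Fix $r$ distinct lags and $z=y+\mathrm iu$ with $|z|\le\ln^5n$. Apply Lemma \ref{lm:stein} to $S=\sum_iz_iW_{h_i}$, with $D=12r$, $a=2\tau|z|$ and $v\le2|z|^2$. By (\ref{cov}), both $D^2av$ and $|E[S^2]-z\cdot z|$ are $O(\tau\ln^{15}n)$. Part (b) of the lemma gives $E[e^{s\,\mathrm{Re}\,S}]\le2e^{s^2|y|^2/2}$. Part (a) then gives, for $s\in[0,1]$,
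\[
\Big|\frac d{ds}\Big(e^{-s^2z\cdot z/2}E[e^{sS}]\Big)\Big|\le K\tau(\ln^{15}n)\,e^{|u|^2/2}.
\]
Integrate over $s$ and multiply by $|e^{z\cdot z/2}|=e^{(|y|^2-|u|^2)/2}$. This proves (\ref{mgf}) with $c=\iota/7$.

\pf{Step 4 (comparison of $T_n(h)$ with $W_h$).} Apply Lemma \ref{lm:stein}.c with $x=3\ln n$, and take a union bound over pairs of lags. Using (\ref{trunc}) and (\ref{cov}) for the means, we find that wp1, for all $h,h'$,
\begin{equation}\label{event}
\Big|\sum_j\bar U_{j,h}\bar U_{j,h'}-I(h=h')\Big|\le K\tau\ln n,\qquad
\sum_j|\bar Y_{j,h}|^2\le K,\qquad
|W_h|+\Big|\sum_j\bar Y_{j,h}\Big|\le K\ln n .
\end{equation}
Here $D\le48$. The first two sums have $a\le2\tau^2$ and $v\le K\tau^2$, and the last two have $a\le2\tau$ and $v\le K$.

Let $r_0=\lceil12/\iota\rceil$ and $K_0=12r_0$. If a lag has $K_0$ large blocks, then some $r_0$ of them depend on disjoint sets of the $\upsilon_t$. By independence and (\ref{trunc}), this has probability at most $\tau^{r_0}\le n^{-2}$. So wp1 every lag has fewer than $K_0$ large blocks.

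By (\ref{lin}),
\begin{equation}\label{blocks}
\hat U_{j,h}/\sqrt{N_h}=U_{j,h}+\sqrt b\,d_n'Y_{j,h}+R_{j,h},\qquad\max_h\sum_j|R_{j,h}|=o_p(\tau),\qquad\sqrt b\,|d_n|=o_p(\tau).
\end{equation}
Let $S_h^\circ$, $V_h^\circ$ and $T_h^\circ=S_h^\circ/V_h^\circ$ be computed from the $\hat U_{j,h}$ with the large blocks omitted. By (\ref{trunc}), (\ref{event}) and (\ref{blocks}), $S_h^\circ/\sqrt{N_h}=W_h+O_p(\tau\ln n)$ and $V_h^\circ/\sqrt{N_h}=1+O_p(\tau\ln n)$, simultaneously for all $h$. Therefore
\begin{equation}\label{close}
\max_h|T_h^\circ-W_h|=O_p(\tau\ln^2n).
\end{equation}
At a good lag, $T_n(h)=T_h^\circ$. At any lag with fewer than $K_0$ large blocks, two applications of Cauchy--Schwarz give
\[
|\hat S_h|\le|T_h^\circ|V_h^\circ+\sqrt{K_0}\,\big(\hat V_h^2-(V_h^\circ)^2\big)^{1/2}\le\big((T_h^\circ)^2+K_0\big)^{1/2}\hat V_h .
\]
Hence wp1,
\begin{equation}\label{delete}
T_n(h)^2\le W_h^2+K_0+1\quad\text{for all }h\in\Hn .
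\end{equation}

\pf{Step 5 (bad lags).} Let $0\le y\le\ln n$. The event $\{M_{j,h}>\tau\}$ is independent of what remains of $W_h$ after removing at most 12 summands, each bounded by $2\tau$. By Step 3,
\[
E\big[I(M_{j,h}>\tau)e^{\pm yW_h}\big]\le e^{48\tau y}P(M_{j,h}>\tau)E[e^{\pm yW_h}]\le KP(M_{j,h}>\tau)e^{y^2/2}.
\]
Sum over $j$, and use (\ref{trunc}) and Markov's inequality:
\begin{equation}\label{bad}
P(h\text{ is bad},\ |W_h|\ge y)\le K\tau e^{-y^2/2}.
\end{equation}

Define $W_h'=T_n(h)$ at good lags and $W_h'=W_h$ at bad lags. By (\ref{close}) and Lemma \ref{lm:rect}, $\Delta(W')\to0$. It remains to compare $W'$ with $[T_n(h)]$ on a rectangle satisfying (\ref{reduce}).

Let $x_h$ be the smaller of $\ln n$ and the distance from zero to the complement of $I_h$. If $x_h<\ln n$ then $\psi_h\ge\bar\Phi(x_h)$. So in all cases $e^{-x_h^2/2}\le K\psi_h\ln n+n^{-2}$. If exactly one of the two vectors lies in the rectangle, then $T_n(h)\notin I_h$ or $W_h\notin I_h$ at some bad lag. On the event (\ref{delete}), either case implies $W_h^2\ge x_h^2-K_0-1$. By (\ref{bad}), the probability of such a discrepancy is at most
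\[
o(1)+K\tau\sum_he^{-x_h^2/2}\le o(1)+K\tau(C_1\ln n+1)\to0.\qquad\mathcal{QED}.
\]

\pf{Proof of Theorem \ref{th:two}.} We construct $\e_t=\sum_{i\ge0}\eta_{i,t}$ from independent iid sequences, starting with $\eta_{0,t}$ uniform on $\{-1,1\}$ and $n_0=1$. Suppose $\e_t'=\sum_{l<i}\eta_{l,t}$ has been defined, and is symmetric, odd integer valued and bounded by $C_i$. Primes mark statistics computed from $\e'$. This sequence has no large blocks when $n$ is large. By Theorem \ref{th:main} and (\ref{event}), wp1 we have $|T_n'(h)|\le\sqrt{2\ln n}$ and $(\hat V_h')^2\le2C_i^4n$ for all $h\in\Hn$.

For a given $n$ put $u=2\lceil2^{-i}\sqrt n\rceil$. Let $\eta_{i,t}$ equal each of $\pm u$ with probability $1/(2n)$, and zero otherwise. With probability tending to $1/e$, exactly one of $\eta_{i,1},\dots,\eta_{i,n}$ is non-zero. In that case, at each lag $b<h\le n/2$, adding $\eta_{i,t}$ to $\e_t'$ changes one or two block sums, each by an amount between $u$ and $C_iu$ in absolute value. The original block sums are $O(b)=o(u)$. Thus $|\hat S_h|\le|\hat S_h'|+2C_iu$ and $\hat V_h^2\ge(\hat V_h')^2+u^2/2$. Consequently, outside an event of vanishing probability,
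\[
|T_n(h)|\le(1-\delta_i)\sqrt{2\ln n}+3C_i,\qquad b<h\le n/2,
\]
where $\delta_i\in(0,1)$ does not depend on $n$.

Consider the rectangle that bounds these coordinates by $(1-\delta_i/2)\sqrt{2\ln n}$ in absolute value. Choose $n=n_i\ge100n_{i-1}$ so large that it has probability at least $0.35$ under $\e_t'+\eta_{i,t}$, that its Gaussian probability is at most $1/i$, and that $E[\eta_{i,t}^2]\le5\cdot4^{-i}$. This completes the inductive step, and the series converges in $L_2$. The later terms alter the first $n_i$ observations with probability at most $\sum_{l>i}n_i/n_l\le1/99$. Since $0.35-1/99>1/3$, the claim follows. \QED

\pf{Proof of Lemma \ref{lm:short}.} Write $q=q_n$ and $\Lambda=\sqrt n+kq$.

\pf{Step 1 ($\Lambda=O_p(\hat A_n)$).} By (\ref{lln}) and $\sum(\he_t-X_t)^2=o_p(\sqrt n)$, we have $n^{-1}\sum\he_t^2\overset{p}{\to}1$. So $\sqrt n=O_p(\hat A_n)$. Let $A$ be the sum of the $k$ largest $X_t^2$, $1\le t\le n$. Then $A\le2\hat A_n+o_p(\sqrt n)$.

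Put $\chi(x)=\min\{(x-q/2)_+,q/2\}$ and $F=\sum_t\chi(X_t^2)$. Either at least $k$ of the $X_t^2$ exceed $q/2$, or $A\ge F$. Hence $A\ge\min\{kq/2,F\}$. Since $\chi$ is 1-Lipschitz and $P(\e_t^2\ge q)\ge k/n$, we have $E[F]\ge kq/2-2n\nu$. Locality gives $\mathrm{Var}(F)\le KbqE[F]$, so $F\ge E[F]/2-O_p(bq)$. Therefore $kq/4\le A+o(\sqrt n)+O_p(bq)$. The claim follows because $b=o(k)$.

\pf{Step 2 (clipping).} For $h\le b$ let $Q_{j,h}=\sum_{t\in\mathcal B_j,t>h}X_tX_{t-h}$. Let $\bar Q_{j,h}$ be $Q_{j,h}$ clipped to $[-\lambda,\lambda]$, where $\lambda=\Lambda/\ln b\ge bq$. From $|X_tX_{t-h}|\le(X_t^2+X_{t-h}^2)/2$ we get
\[
\max_{h\le b}\sum_j|Q_{j,h}-\bar Q_{j,h}|\le\sum_{t=1}^n(X_t^2-q)_+ .
\]
By Jensen's inequality and Assumption \ref{as:tail}, the right side has mean $O(\Lambda)$. Also $|\sum_jE[Q_{j,h}]|\le2n\nu$ under $H_0$. Thus, simultaneously for all $h\le b$,
\begin{equation}\label{clip}
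\sum_jQ_{j,h}=\Xi_h+O_p(\Lambda),\qquad\Xi_h\equiv\sum_j(\bar Q_{j,h}-E[\bar Q_{j,h}]).
\end{equation}

\pf{Step 3 (exponential bounds).} Put $B_h^2=\sum_jE[\bar Q_{j,h}^2]$ and $\tilde B_h=\max\{B_h,\lambda(\ln b)^{3/4}\}$. For fixed $h$ the $\bar Q_{j,h}$ are 5-local, and independent within each residue class of $j$ modulo 3. So $E[\Xi_h^2]\le3B_h^2$. Take $s=(5/6)\sqrt{\ln b}/\tilde B_h$, for which $s\lambda\le(\ln b)^{-1/4}$. Lemma \ref{lm:stein}.b gives $\ln E[e^{\pm s\Xi_h}]\le(25/24+o(1))\ln b$, and hence
\[
P\big(|\Xi_h|>2.5\sqrt{\ln b}\,\tilde B_h\big)\le2b^{-25/24+o(1)}.
\]

Next suppose $\tilde B_h=B_h$. Apply Lemma \ref{lm:stein}.b to $-c\lambda^{-2}(\bar Q_{j,h}^2-E[\bar Q_{j,h}^2])$, which has $a\le c$ and $v\le c^2B_h^2/\lambda^2$. For small enough $c$,
\[
P\Big(\sum_j\bar Q_{j,h}^2\le0.95B_h^2\Big)\le\exp\{-(0.05c-Kc^2)B_h^2/\lambda^2\}=o(1/b).
\]
Take a union bound over $h\le b$ and use $|\bar Q_{j,h}|\le|Q_{j,h}|$. We obtain that wp1, for all $h\le b$,
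\begin{equation}\label{shortbd}
|\Xi_h|\le2.6\sqrt{\ln b}\,\Big(\sum_jQ_{j,h}^2\Big)^{1/2}+2.5(\ln b)^{1/4}\Lambda .
\end{equation}

\pf{Step 4 (residuals).} Let $E_j=\sum_{t\in\mathcal B_j}(X_t^2+|G_t|^2)$ and $E_0=0$. For every $h\le b$, the term of (\ref{lin}) that is linear in $d_n$ contributes at most $|d_n|(E_{j-1}+E_j)$ to block $j$. We have $\sum E_j=O_p(n)$, and $(\sum E_j^2)^{1/2}=o_p(n)$ by (\ref{lln}). Since $n|d_n|=O_p(\Lambda)$, it follows that, simultaneously for all $h\le b$,
\[
\hat S_h=\sum_jQ_{j,h}+O_p(\Lambda),\qquad\hat V_h=\Big(\sum_jQ_{j,h}^2\Big)^{1/2}+o_p(\Lambda).
\]
Combine this with (\ref{clip}), (\ref{shortbd}) and Step 1 to get $|\hat S_h|\le\sqrt{\ln b}\,\{2.6\hat V_h+o_p(1)\hat A_n\}$. \QED

\pf{Proof of Theorem \ref{th:size}.}

\pf{Claim (a).} Fix $x>0$. By Theorem \ref{th:main} and (\ref{weights}), the minimum in (\ref{stat}) over remote lags exceeds $x$ with probability $\prod_{h\in\Hn}(1-x\pi_n(h))+o(1)\to e^{-x}$. By Lemma \ref{lm:short}, wp1 $2\bar\Phi(|T_n(h)|)\ge b^{-0.9}$ at all short lags. The minimum over those lags is then at least $b^{0.1}/K$. So $\mathcal E_n$ is asymptotically standard exponential, and $\hat p_n$ is asymptotically uniform.

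For the second statement, Theorem \ref{th:main} shows that $\max_{b<h\le\mathcal L_n}|T_n(h)|$ has the stated approximate law. It exceeds $1.4\sqrt{\ln b}$ wp1, because $\mathcal L_n-b\ge b$. By Lemma \ref{lm:short} it equals the overall maximum wp1.

\pf{Claim (b).} The lag $h$ is eventually short. By (\ref{lin}) and (\ref{lln}), $\hat S_h/n\overset{p}{\to}E[\e_t\e_{t-h}]\neq0$ and $\hat V_h=O_p(n^{1-c})$. By H\"older's inequality, the $k$ largest $X_t^2$ sum to at most $k^{1-2/p}(\sum|X_t|^p)^{2/p}$. Hence
\begin{equation}\label{Abound}
\hat A_n=O_p(k^{1-2/p}n^{2/p})=O_p(n^{1-c}).
\end{equation}
So $|T_n(h)|\ge n^{c/2}$ wp1, and $\mathcal E_n\overset{p}{\to}0$. \QED

\pf{Proof of Theorem \ref{th:boot}.} Given the data, each $T_n^*(h)$ is centered Gaussian with variance at most one. Therefore
\begin{equation}\label{bonf}
P^*\big(2\bar\Phi(|T_n^*(h)|)\le x\pi_n(h)\big)\le x\pi_n(h).
\end{equation}
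Summing over $h$ proves $\hat p_n^{(dw)}\le K\mathcal E_n$.

Now impose $H_0$, and condition on $\{\upsilon_t\}$ as well, which leaves the law of $\mathcal E_n^*$ unchanged. At short lags the conditional variance is at most $1/4$, so $P^*(\max_{h\le b}|T_n^*(h)|>\sqrt{\ln b})\le2/b$. These lags are negligible, as in the previous proof. The bad lags have total weight $O_p(\tau)$, so they are negligible by (\ref{bonf}).

By (\ref{event}) and (\ref{blocks}), wp1 the conditional covariance matrix of the good lags is entrywise within $n^{-\iota/7}$ of the identity. Any sequence of centered Gaussian vectors with this property satisfies (\ref{mgf}) with $c=\iota/8$. Lemma \ref{lm:rect} yields
\[
P^*(\mathcal E_n^*>x)=\prod_{h\text{ good}}(1-x\pi_n(h))+o_p(1)\overset{p}{\to}e^{-x}.
\]
The convergence is uniform in $x$ by monotonicity and continuity of the limit. Evaluate it at $x=\mathcal E_n$. \QED

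\pf{Proof of Theorem \ref{th:power}.} It suffices to consider arbitrary sequences of laws in $\mathcal P$ and of pairs $(a,h)$. We have $\nu\le Kn^{-2/3}$. So $\{\e_t\}$ satisfies Assumption \ref{as:dgp} for every $p\in(2,\kappa)$, and Assumption \ref{as:tail} by Remark \ref{rm:tail}. Theorem \ref{th:size} gives (a). For the other claims, normalize $E[\e_t^2]=1$ and expand
\begin{equation}\label{expand}
y_ty_{t-h}=\e_t\e_{t-h}+a\e_t\e_{t-2h}+a^2\e_{t-h}\e_{t-2h}+a\e_{t-h}^2 .
\end{equation}
As in (\ref{lin}), replacing $\e$ by $X$ changes $\hat S_h$ and $\hat V_h$ by $O_p(n^{1/2-\iota})$. We make this replacement, and write $N=n-h$.

\pf{Claim (b).} By (\ref{four}), each of the first three products, without its coefficient, has sum $O_p(\sqrt N)$ and block sums of Euclidean norm $O_p(\sqrt N)$. For the first product that norm is $\sqrt N(1+o_p(1))$, by (\ref{event}) and because $h$ is good wp1. By (\ref{lln}), $X_{t-h}^2$ has sum $N(1+o_p(1))$ and block sums of norm $O_p(Nn^{-c})$. Since $|a|\sqrt N\to\infty$,
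\[
\frac1{|T_n(h)|}\le\frac{\sqrt N(1+o_p(1))+O_p(|a|Nn^{-c})}{|a|N(1+o_p(1))}\le\frac{1+o_p(1)}{(1+\delta)\sqrt{2\ln h}} .
\]
So $2\bar\Phi(|T_n(h)|)\le h^{-1-\delta}$ wp1. As $\pi_n(h)\ge1/(h\ln^2h)$ and $h\to\infty$, we get $\mathcal E_n\overset{p}{\to}0$.

\pf{Claim (c).} Choose $p<\kappa$ with $2/p<2/\kappa+\delta/2$. Now (\ref{lln}) applies to all four products in (\ref{expand}), and the first three have means $O(\nu)$. Hence $\hat S_h=aN(1+o_p(1))+O_p(n^{2/p+o(1)})$. By (\ref{lln}) and the argument for (\ref{Abound}), $2\hat V_h+\hat A_n=O_p(n^{2/p+o(1)})$. Thus $|T_n(h)|\ge n^{\delta/3}$ wp1, and $\mathcal E_n\overset{p}{\to}0$. \QED

\pf{Proof of Theorem \ref{th:lower}.} Claim (a) uses the truncated second moment method (see Ingster and Suslina, 2003). Claim (b) adapts the rare contamination argument of Bahadur and Savage (1956).

\pf{Claim (a).} Let $P_0$ be the iid $N(0,1)$ law, which belongs to $\mathcal P$. Let $P_h$ be the alternative at lag $h\in(h_n/2,h_n]$, with coefficient $a_h$, and let $L_h=dP_h/dP_0$. Its covariance matrix is $I_n+\Gamma_h$, where $\Gamma_h$ has $a_h^2$ on the main diagonal and $a_h$ on the two diagonals at distance $h$. Put $\bar a=\max_ha_h$. Then $n\bar a^4\to0$, and $\Gamma_h$ has operator norm at most $3\bar a$.

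For $h\ne h'$ we have $\mathrm{tr}(\Gamma_h\Gamma_{h'})=na_h^2a_{h'}^2$, and $|\mathrm{tr}((\Gamma_h\Gamma_{h'})^r)|\le n(3\bar a)^{2r}$ for $r\ge2$. A Gaussian integral and the series for the log determinant give, uniformly,
\[
E_0[L_hL_{h'}]=\det(I_n-\Gamma_h\Gamma_{h'})^{-1/2}=1+o(1).
\]
Under $P_h$, $\ln L_h$ is distributed as $\{Z'\Gamma_hZ-\ln\det(I_n+\Gamma_h)\}/2$ with $Z\sim N(0,I_n)$. Its mean is $(1/4+o(1))\mathrm{tr}(\Gamma_h^2)=((1-\delta)^2+o(1))\ln h_n$, and its variance is $\mathrm{tr}(\Gamma_h^2)/2=O(\ln h_n)$. So $P_h(L_h\le h_n^{1-\delta})\to1$ uniformly.

Let $\tilde L$ be the average of $L_hI(L_h\le h_n^{1-\delta})$ over $h$. Then $E_0[\tilde L]\to1$ and $E_0[\tilde L^2]\le1+o(1)+2h_n^{-\delta}$. Hence $\tilde L$, and with it the average of the $L_h$, tends to one in $L_1(P_0)$. The average power therefore exceeds the rejection probability under $P_0$ by at most $o(1)$.

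\pf{Claim (b).} Define $M$ by $M^{2-\kappa}=aE[\e_t^2]$. The condition on $a$ gives $nM^{-\kappa}\to0$. Let $\{\eta_t\}$ be iid symmetric and independent of $\{\e_t\}$, with $|\eta_t|=M$ with probability $M^{-\kappa}$ and $\eta_t=0$ otherwise. Put
\[
w_t=\e_t+a\e_{t-h}+\eta_t-\eta_{t-h}.
\]
This process is white noise, since its covariance at lag $h$ is $aE[\e_t^2]-E[\eta_t^2]=0$.

We check that $\{w_t\}\in\mathcal P$. Its variance exceeds one. Symmetry and a union bound give
\[
\tfrac12\min\{1,x^{-\kappa}\}\le P(|w_t|>x)\le4^{\kappa+1}x^{-\kappa},
\]
which also implies (\ref{excess}). On the base $(\e_t,\eta_t)$ we have $\nu_w(m)=0$ for $m\ge h$. For $m<h$ and large $n$,
\[
\nu_w(m)\le(2aE[\e_t^2])^{1/2}\le C_0n^{-(1/2-1/\kappa)}\le C_0e^{-h/\ell}\le C_0e^{-m/\ell}.
\]
So $\{w_t\}\in\mathcal P$, and the test rejects it with probability at most $\alpha+o(1)$. But $w_t=y_t$ for all $1\le t\le n$ with probability at least $1-2nM^{-\kappa}\to1$. \QED

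\pf{Proof of Theorem \ref{th:raw}.} Let $s$ and $t$ be the positions of the largest $|\e_i|$ in the first and second quarters of the sample. Then $t-s\le\mathcal L_n$ and $n^{2/\kappa}/|\e_s\e_t|=O_p(1)$. Given $(s,t,|\e_s|,|\e_t|)$, the observations are independent and symmetric, and all but these two have second moment at most $E[\e_1^2]$. The other products at lag $t-s$ are thus conditionally orthogonal. Their sum has conditional variance at most $K(n+\e_s^2+\e_t^2)=O_p(n)$.

Since $\sqrt n=o(n^{2/\kappa})$, it follows that $n^{2/\kappa-1}/\mathcal M_n(\e)=O_p(1)$. By Cauchy--Schwarz, the sample correlations of $y$ and $\e$ differ by $O_p(|a|)=o_p(n^{2/\kappa-1})$, simultaneously at all lags. \QED

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and L. J. Savage (1956): The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

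Chen, M. and K. Zhu (2015): Sign-based portmanteau test for ARCH-type models with heavy-tailed innovations. \emph{Journal of Econometrics} 189.

Chen, X., Q.-M. Shao, W. B. Wu and L. Xu (2016): Self-normalized Cram\'er-type moderate deviations under dependence. \emph{Annals of Statistics} 44.

Chernozhukov, V., D. Chetverikov and K. Kato (2017): Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45.

Dalla, V., L. Giraitis and P. C. B. Phillips (2022): Robust tests for white noise and cross-correlation. \emph{Econometric Theory} 38.

Das, D. (2020): Central limit theorem and near classical Berry--Esseen rate for self normalized sums in high dimensions. arXiv:2012.03758.

Davis, R. A. and T. Mikosch (1998): The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Annals of Statistics} 26.

D\"umbgen, L. and V. G. Spokoiny (2001): Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.

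Escanciano, J. C. and I. N. Lobato (2009): An automatic portmanteau test for serial correlation. \emph{Journal of Econometrics} 151.

Guay, A., E. Guerre and \v S. Lazarov\'a (2013): Robust adaptive rate-optimal testing for the white noise hypothesis. \emph{Journal of Econometrics} 176.

Hill, J. B. and M. Aguilar (2013): Moment condition tests for heavy tailed time series. \emph{Journal of Econometrics} 172.

Hill, J. B. and K. Motegi (2020): A max-correlation white noise test for weakly dependent time series. \emph{Econometric Theory} 36. arXiv:1602.04107.

Ibragimov, R., R. S. Pedersen and A. Skrobotov (2020): New approaches to robust inference on market (non-)efficiency, volatility clustering and nonlinear dependence. arXiv:2006.01212.

Ingster, Yu. I. and I. A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Jing, B.-Y., Q.-M. Shao and Q. Wang (2003): Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31.

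Lobato, I. N. (2001): Testing that a dependent process is uncorrelated. \emph{Journal of the American Statistical Association} 96.

Mikosch, T. and C. St\u aric\u a (2000): Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Annals of Statistics} 28.

Pedersen, R. S. (2020): Robust inference in conditionally heteroskedastic autoregressions. \emph{Econometric Reviews} 39.

Romano, J. P. and L. A. Thombs (1996): Inference for autocorrelations under weak assumptions. \emph{Journal of the American Statistical Association} 91.

Shao, X. (2011a): A bootstrap-assisted spectral test of white noise under unknown dependence. \emph{Journal of Econometrics} 162.

Shao, X. (2011b): Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27.

Stein, C. (1972): A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium}, Vol. 2.

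Su, Z.-Y. and Y.-K. Zhao (2026): Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Taylor, S. J. (1984): Estimating the variances of autocorrelations calculated from financial time series. \emph{Applied Statistics} 33.

Tikhomirov, A. N. (1980): On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25.

von Bahr, B. and C.-G. Esseen (1965): Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36.

Wu, W., X. Guo and W.-X. Zhou (2026): Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

Xiao, H. and W. B. Wu (2014): Portmanteau test and simultaneous inference for serial covariances. \emph{Statistica Sinica} 24.
\endgroup

\end{document}
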